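# Distributionally-Robust Aggregation with Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the squared loss, $M$ predictors can be combined from $n$ samples so as to match the best of them up to an error of order $\log M/n$, with no modelling assumptions. When predictors are judged by their worst-case loss over an ambiguity set, the available distribution-free guarantees are of order $\sqrt{\log M/n}$. We study the minimax rate of this *distributionally-robust aggregation* problem for spectral ambiguity sets, which weight the loss quantile at level $u$ by a nondecreasing function $\sigma(u)$. For every $\sigma$ we determine the dependence on $n$ up to a factor $\log^2 n$. Subject to mild regularity at $u=0$ and $u=1$, the classical rate survives if and only if $\sigma$ is bounded and has finite Fisher information $\int u(1-u)\sigma'(u)^2/\sigma(u)\,du$. For CVaR at level $\alpha\le 1/2$, the rate is $\log M/(\alpha n)+1/\sqrt{\alpha n}$ up to universal constants. Every exponent between $1/2$ and $1$ occurs for some $\sigma$. Our estimators build on the sample splitting of dual variables that Mandal (2026) proposed for robust policy learning, and need neither a margin condition nor curvature of the dual.

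## 1 Introduction

Combining a finite collection of predictors is one of the basic problems of learning theory. Given a dictionary $f_1,\dots,f_M$ and $n$ samples, the learner must return a predictor that is almost as good as the best $f_j$. For the bounded squared loss the optimal excess risk is $\log M/n$ (Tsybakov, 2003; Audibert, 2007). This fast rate comes from the curvature of the loss alone and holds for every distribution.

The guarantee refers to the distribution that produced the sample. Distributionally robust optimization (DRO) instead evaluates a predictor on the least favourable member of an ambiguity set. A standard choice is the set of all subpopulations of mass at least $\alpha$, which gives the conditional value at risk (CVaR). Mixtures of CVaRs are called spectral risks. The least favourable distribution depends on both the predictor and the unknown data distribution, so the classical arguments do not apply. To our knowledge, it has remained open what the optimal rate of aggregation is for these objectives, and when curvature still gives a fast rate.

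**Our Contributions**: The answer depends on the smoothness of the weight function $\sigma$. The upper bounds below hold for all bounded exp-concave losses. The lower bounds hold for the squared loss and arbitrary estimators.

- We give an estimator that learns the dual variables on one half of the data and compares predictors on the other half. With high probability its excess risk is at most a term of order $\log M/n$ plus a Hellinger modulus of continuity of $\sigma$ (Theorem 1).
- We give a sequential version with expected excess risk $O(\log M/n+n^{-1/2})$ for every bounded $\sigma$. The size of the dictionary thus enters only through the fast term (Theorem 2).
- We prove lower bounds (Theorem 3). They give the Fisher information criterion, and the optimal rate in $n$, $M$ and the robustness level for the CVaR, extremile and exponential spectra (Theorem 4). They also exclude the classical rate for KL and $\chi^2$ balls.

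**Related Work**

**Model selection aggregation.** The rate $\log M/n$ is attained in expectation by progressive mixtures (Juditsky et al., 2008) and by exponential weights at a suitable temperature (Høgsgaard et al., 2026). It is attained in deviation by the star algorithm (Audibert, 2007), by preselection (Lecué and Mendelson, 2009) and by $Q$-aggregation (Lecué and Rigollet, 2014). All of these concern an expected loss. The last two steps of Algorithm 1 adapt the star algorithm and the midpoint estimator of Kanade et al. (2024).

**Learning with spectral risks.** Uniform convergence gives excess risk $O(\|\sigma\|_\infty\sqrt{\log M/n})$ (Khim et al., 2020; Leqi et al., 2022; see Lee et al., 2020, for CVaR). For CVaR, the bound of Mhammedi et al. (2020) is $\widetilde O(\sqrt{\log M/(\alpha n)})$, and improves when the risk itself is small. Holland and Haress (2022) estimate loss distributions from auxiliary samples in order to handle unbounded losses, and Mulumudi et al. (2026) treat CVaR under heavy tails. Zhou and Yuan (2026) study how the spectrum affects the asymptotic efficiency of portfolio estimators. None of these works gives a distribution-free fast rate. For the special spectra $ru^{r-1}$ with integer $r$, such a rate follows from classical results by taking the largest loss in each block of $r$ samples. That reduction is not available for general $\sigma$.

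**Fast rates in DRO.** The closest work is Mandal (2026), on binary treatment policies. It estimates the dual variables of a KL or $\chi^2$ problem on a separate fold, so that their error enters at second order. The analysis assumes a margin condition, that the class contains the Bayes rule, and a non-degenerate dual optimum. We take the splitting idea from that paper, but use none of its theorems. Our dictionary may be misspecified, and our dual variable is an entire quantile function that need not be stably estimable. Duchi and Namkoong (2021) prove slow minimax rates for divergence balls using linear losses, and our Theorem 3(a) is a rare-event argument of the same kind. Agarwal and Zhang (2022) obtain fast rates for a different objective, the worst-case regret.

## 2 Setting

We observe independent copies of $Z=(X,Y)\sim P$. Predictions lie in a convex set, and $\ell_f(Z)=\ell(f(X),Y)$ is the loss of a predictor $f$. The dictionary has $M\ge2$ elements, and we write $\ell_j=\ell_{f_j}$. The letters $c,C$ denote positive universal constants.

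A *spectrum* is a nondecreasing, right-continuous probability density $\sigma$ on $[0,1)$. Put $S=\sigma(1):=\sup_u\sigma(u)$ and $\varphi(p)=\int_{1-p}^1\sigma$. The function $\varphi$ is concave and $\varphi(p)\ge p$. The ambiguity set consists of all $Q$ such that $Q(A)\le\varphi(P(A))$ for every event $A$. For a bounded variable $L\ge 0$ with quantile function $F_L^{-1}$, the worst-case expectation over this set is the spectral risk (Acerbi, 2002)
$$
R(L)=\int_0^1\sigma(u)F_L^{-1}(u)\,du .
$$
CVaR corresponds to $\sigma=\alpha^{-1}\mathbf 1_{[1-\alpha,1)}$. We write $R(f)=R(\ell_f)$ and $R_j=R(f_j)$, and $\star$ denotes an index minimizing $R_j$. The goal is to make $R(\hat f)-R_\star$ small.

The functional $R$ is monotone and convex, and has two standard representations. First, by the Hardy–Littlewood inequality, every uniform variable $U$ defined jointly with $L$ satisfies
$$
\mathbb E[\sigma(U)L]\le R(L),\quad\text{with equality if $L$ is a nondecreasing function of $U$.}\tag{1}
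$$
Second, let $\nu$ be the measure on $[0,1)$ with $\nu([0,u])=\sigma(u)$. It has mass $S$, and $\int(1-u)\,\nu(du)=1$. Integrating the formula of Rockafellar and Uryasev (2002) gives
$$
R(L)=\min_{\eta(\cdot)}\mathbb E\,\Phi(L,\eta),\qquad \Phi(l,\eta)=\int\big[(l-\eta(u))_++(1-u)\eta(u)\big]\,\nu(du).\tag{2}
$$
The minimum is attained at $\eta=F_L^{-1}$, with $\eta(0)=0$. Estimating the dual variable therefore amounts to estimating the rank of each loss value, which by (1) determines its worst-case weight.

Algorithm 1 estimates these ranks on a held-out fold, at every point of a path joining two dictionary elements. It then estimates a difference of risks by integrating the weighted slope along the path. The constant $\beta$ is defined in Assumption 2 below.

> **Algorithm 1: Robust Aggregation with Held-Out Dual Variables**
>
> **Input:** $2n$ observations. Set $\kappa=\beta/360$.
>
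> 1. Attach an independent uniform tie-breaker $\xi$ to each observation. Split the data into folds $\mathcal D_1,\mathcal D_2$ of size $n$.
> 2. For each pair $(j,k)$ and $s\in[0,1]$, let $L_s=-\beta^{-1}\log\big(se^{-\beta\ell_j}+(1-s)e^{-\beta\ell_k}\big)$. Let $\hat U_s(z,\xi)$ be the fraction of $(z',\xi')\in\mathcal D_1$ for which $(L_s(z'),\xi')$ is lexicographically below $(L_s(z),\xi)$. Put $\hat q_s=\sigma(\hat U_s)$.
> 3. For each pair compute
> $$\hat\Delta_{jk}=\frac1n\sum_{\mathcal D_2}\int_0^1\hat q_s\,\partial_sL_s\,ds,\qquad \hat V_{jk}=\frac1n\sum_{\mathcal D_2}(\ell_j-\ell_k)^2\int_0^1\hat q_s\,ds .$$
> 4. Choose $\hat\jmath\in\arg\min_j\max_k(\hat\Delta_{jk}-\kappa\hat V_{jk})$.
> 5. Choose $\hat k\in\arg\min_k(\hat\Delta_{k\hat\jmath}-3\kappa\hat V_{k\hat\jmath})$ and return $\hat f=(f_{\hat\jmath}+f_{\hat k})/2$.

Since $e^{-\beta L_s}$ is affine in $s$, each estimated rank has at most $n$ breakpoints. The integrals are therefore finite sums, and the algorithm runs in polynomial time.

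## 3 Analysis

We place two conditions on the loss and none on $P$.

**Assumption 1 (Bounded Loss).** The loss takes values in $[0,1]$.

**Assumption 2 (Exp-Concavity).** For some $\beta\in(0,1]$, the map $a\mapsto e^{-\beta\ell(a,y)}$ is concave for every $y$.

An empirical rank near $u$ has error of order $\sqrt{u(1-u)/n}$. In the coordinate $u=\sin^2\vartheta$ this scale becomes $n^{-1/2}$ for all $u$. Let $\zeta(\vartheta)=\sqrt{\sigma(\sin^2\vartheta)}$ on $[0,\pi/2]$, extended to $\mathbb R$ by its endpoint values. Define the *Hellinger modulus* and the *Fisher information* of $\sigma$ by
$$
h_\sigma(\delta)=\int_0^{\pi/2}\big(\zeta(\vartheta+\delta)-\zeta(\vartheta-\delta)\big)^2\sin2\vartheta\,d\vartheta,\qquad I(\sigma)=4\int_0^1u(1-u)\big((\sqrt\sigma)'(u)\big)^2du .
$$
We set $I(\sigma)=\infty$ unless $\sqrt\sigma$ is locally absolutely continuous on $(0,1)$. Finally, let
$$
\varepsilon(p)=Sp+h_\sigma(\sqrt p).
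$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $S<\infty$. For every $t\ge1$, with probability at least $1-5M^2e^{-t}$, Algorithm 1 satisfies*
$$
R(\hat f)-R_\star\le\frac C\beta\,\varepsilon\Big(\frac tn\Big).
$$
*Moreover, $\mathbb E R(\hat f)-R_\star\le C\beta^{-1}\varepsilon(\log M/n)$, and $\varepsilon(p)\le5(S+I(\sigma))p$.*

The term $St/n$ is the cost of ordinary aggregation with known weights bounded by $S$. The modulus is the cost of estimating the weights. The theorem also covers parametric classes. If the loss is $G$-Lipschitz in a parameter ranging over the unit ball of $\mathbb R^d$, apply it to a $1/(Gn)$-net. This replaces $\log M$ by $d\log(1+2Gn)$ and adds $1/n$ to the bound.

**Proof sketch**: Let $q_s$ be the true worst-case weight along the path, and let $V=\int_0^1\mathbb E[q_s(\ell_j-\ell_k)^2]\,ds$. Using $\hat q_s$ in place of $q_s$ biases $\hat\Delta_{jk}$ by about $\sqrt{HV}$, where $H$ is a squared Hellinger distance between the two weights. The main geometric step shows that the midpoint of $f_j$ and $f_k$ improves on their average risk by at least $\beta V/60$, even though the worst-case distribution changes along the path. This gain absorbs the bias and leaves only the second-order quantity $H/\beta$. Appendix A gives the details.

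## 4 Aggregation with Sequential Dual Estimates

For CVaR the modulus in Theorem 1 is of order $\sqrt{\log M/n}$, because the ranks must be accurate for all pairs at once. Algorithm 2 avoids this by maintaining a single dual variable. The split is now in time: the dual variable applied to an observation depends only on earlier observations. The algorithm couples a progressive mixture with gradient steps on (2), as used for CVaR by Soma and Yoshida (2020). We bound the number of threshold exceedances by the telescoping argument from quantile tracking (Angelopoulos et al., 2023).

> **Algorithm 2: Robust Aggregation with Sequential Dual Variables**
>
> **Input:** $Z_1,\dots,Z_n$. Set $\lambda=\sqrt{S/n}$, $\eta_1\equiv0$ and $\theta_{1j}=1/M$.
>
> For $i=1,\dots,n$:
>
> 1. Compute $L_i=-\beta^{-1}\log\sum_j\theta_{ij}e^{-\beta\ell_j(Z_i)}$, $\;b_i(u)=\mathbf 1\{L_i>\eta_i(u)\}$ and $q_i=\int b_i\,d\nu$.
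> 2. Set $\theta_{i+1,j}\propto\theta_{ij}\exp(-\beta q_i\ell_j(Z_i)/S)$.
> 3. Set $\eta_{i+1}(u)=\eta_i(u)+\lambda\big(b_i(u)-(1-u)\big)$.
>
> Return $\bar f=\frac1n\sum_{i=1}^n\sum_j\theta_{ij}f_j$.

For CVaR, $\nu$ is a single atom and each step takes $O(M)$ time.

### 4.1 Analysis

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $S<\infty$. Then Algorithm 2 satisfies*
$$
\mathbb E R(\bar f)-R_\star\le\frac{S(1+\beta^{-1}\log M)}{n}+\frac32\sqrt{\frac Sn}.
$$

The slow term does not involve $M$. Under CVaR, aggregating $e^{\sqrt{\alpha n}}$ predictors therefore costs no more, up to a constant, than aggregating two. The proof is in Appendix B.

## 5 Minimax Rates and the Fisher Information Condition

In this section $\mathcal X=\mathbb N$, labels and predictions lie in $[-1,1]$, and $\ell(a,y)=(a-y)^2/4$. Both assumptions hold with $\beta=1/2$. For $n\ge3$ define
$$
\mathcal E_n(M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_P\ \mathbb E\big[R(\hat f)-R_\star\big].
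$$
The infimum is over all estimators based on $n$ samples, including those outside the convex hull of the dictionary. Clearly $\mathcal E_n(M)$ is nondecreasing in $M$. To include unbounded spectra, let
$$
\sigma_n=\min\{\sigma,\sigma(1-1/n)\},\qquad \omega_n=\varphi(1/n)+h_{\sigma_n}(n^{-1/2}).
$$

**Theorem 3.** *The following hold for every spectrum.*

*(a) $\mathcal E_n(M)\ge c\,\varphi(\min\{1,\log M/n\})$.*

*(b) If $\sigma$ is bounded and jumps by $\tau$ at $u_0\in(0,1)$, then $\mathcal E_n(2)\ge c\,(\tau^2/S)\sqrt{d_0/n}$ for $n\ge1/d_0$, where $d_0=\min\{u_0,1-u_0\}$.*

*(c) If $\liminf_n n\,\mathcal E_n(2)<\infty$, then $\sigma$ is bounded, and on every compact subinterval of $(0,1)$ the function $\sqrt\sigma$ is absolutely continuous with square-integrable derivative.*

*(d) $\mathcal E_n(2)\ge c\,\omega_n/\log^2n$.*

### 5.1 Overview of the Lower Bound

Part (a) uses rare events. The other parts come from one construction, given in full in Appendix C.

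**Step 1. Shifting the Ranks**: We move probability of order $n^{-1/2}$ between a group of points with small loss and a group with large loss. The learner cannot reliably detect this. Every point with intermediate loss changes rank, so its weight is $\sigma(u+\delta)$ under one hypothesis and $\sigma(u-\delta)$ under the other.

**Step 2. Making the Weights Matter**: Each intermediate point shares its covariate with two reference labels whose weights do not change. The best prediction is a weighted mean of the three labels, so it differs between the hypotheses.

**Step 3. Keeping the Order Consistent**: We space the labels so that, under each hypothesis, the residuals of the best predictor have the intended order. Le Cam's method then gives a Hellinger-type distance between the two shifts of $\sigma$.

Combining the three theorems gives the main result, proved in Appendix D.

**Theorem 4.** *(i) For every spectrum,*
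$$
c\,\omega_n/\log^2n\ \le\ \mathcal E_n(M)\ \le\ C\,\omega_n\log M .
$$

*(ii) If $S+I(\sigma)<\infty$, then $c\min\{1,\log M/n\}\le\mathcal E_n(M)\le C(S+I(\sigma))\log M/n$. Conversely, suppose that on some intervals $(0,a)$ and $(b,1)$ the function $\sqrt\sigma$ is locally absolutely continuous and contributes a finite amount to $I(\sigma)$. Then $S+I(\sigma)=\infty$ implies $n\,\mathcal E_n(2)\to\infty$.*

*(iii) $\mathcal E_n(M)$ has the following order, capped at $1$. In the last three rows $u_0\in(0,1)$.*

| Spectrum | Minimax rate | Constants depend on |
|---|---|---|
| CVaR, $\alpha\le1/2$ | $\dfrac{\log M}{\alpha n}+\dfrac1{\sqrt{\alpha n}}$ | nothing |
| Extremile $ru^{r-1}$ or exponential $\propto e^{ru}$, $r\ge1$ | $\dfrac{r\log M}{n}$ | nothing |
| Bounded, with a jump in $(0,1)$ | $\dfrac{\log M}{n}+\dfrac1{\sqrt n}$ | $\sigma$ |
| $\propto(u-u_0)_+^\gamma$, $0<\gamma<1$ | $n^{-(1+\gamma)/2}$ | $\sigma,M$ |
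| $\propto(u-u_0)_+$ | $\dfrac{\log n}{n}$ | $\sigma,M$ |
| $\propto(u-u_0)_+^\gamma$, $\gamma>1$ | $\dfrac{\log M}{n}$ | $\sigma$ |

The fifth row shows that Lipschitz continuity of $\sigma$ does not suffice for the classical rate. The second row with $1<r<2$ shows that it is not necessary either.

## 6 Conclusion and Future Work

Curvature of the loss gives the classical aggregation rate under a spectral ambiguity set when the worst-case weights are bounded and vary smoothly, in the Hellinger sense, with the rank of the loss. Held-out dual variables attain this rate without any regularity of the data distribution. Otherwise, shifts in rank that are too small to detect force a slower rate, even for two predictors. Two questions remain.

- **Large dictionaries and intermediate spectra.** For continuous spectra with infinite Fisher information, our bounds agree up to logarithms when $M$ is polynomial in $n$. We do not know the optimal dependence on exponentially large $M$.
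- **Other ambiguity sets.** The remark in Appendix C rules out the rate $1/n$ for KL and $\chi^2$ balls. We have not characterized the rates of general non-spectral sets.

**Limitations.** The losses are bounded, and Theorem 2 holds only in expectation. The converse in Theorem 4(ii) needs the endpoint condition. Without it, we prove only the local statement in Theorem 3(c) and the bounds in Theorem 4(i).

## References

- C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Banking & Finance*, 2002.
- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.
- A. Angelopoulos, E. Candès and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.
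- M. M. Høgsgaard, P. Rebeschini and T. Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.
- M. Holland and E. M. Haress. Spectral risk-based learning using unbounded losses. *AISTATS*, 2022.
- A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 2008.
- V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *JMLR*, 2024.
- J. Khim, L. Leqi, A. Prasad and P. Ravikumar. Uniform convergence of rank-weighted learning. *ICML*, 2020.
- G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probab. Theory Relat. Fields*, 2009.
- G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.
- J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.
- L. Leqi, A. Huang, Z. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022.
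- D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.
- Z. Mhammedi, B. Guedj and R. Williamson. PAC-Bayesian bound for the conditional value at risk. *NeurIPS*, 2020.
- D. K. Mulumudi, P. Manupriya, G. Aminian and A. Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.
- F. Riesz and B. Sz.-Nagy. *Functional Analysis*. Ungar, 1955.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 2002.
- L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, 2009.
- T. Soma and Y. Yoshida. Statistical learning with conditional value at risk. arXiv:2002.05826, 2020.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- K. Zhou and M. Yuan. Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994, 2026.

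# Appendix

## A Proof of Theorem 1

Nothing in this appendix uses the normalization $\int\sigma=1$. Fix a pair $(j,k)$, let $D=\ell_j-\ell_k\in[-1,1]$, and let $F_s$ be the distribution function of $L_s$. For a fresh observation $(Z,\xi)$ define
$$
U_s=(1-\xi)F_s(L_s-)+\xi F_s(L_s),\qquad q_s=\sigma(U_s).
$$
Then $U_s$ is uniform and $L_s=F_s^{-1}(U_s)$ almost surely (Rüschendorf, 2009). Given $(Z,\xi)$, the variable $n\hat U_s$ is binomial with parameters $n$ and $U_s$. We use the notation
$$
V=\int_0^1\mathbb E[q_sD^2]\,ds,\qquad \tilde V=\int_0^1\mathbb E[\hat q_sD^2\mid\mathcal D_1]\,ds,\qquad H=\int_0^1\mathbb E\big[(\sqrt{\hat q_s}-\sqrt{q_s})^2\mid\mathcal D_1\big]\,ds .
$$

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon(t/n)$. We use Lemmas 1–3, which are proved below.

**Estimation error for one pair.** Lemma 3 gives $H\le C\varepsilon$ except with probability $e^{-t}$. Since $|D|\le1$, the triangle inequality in $L^2$ gives $|\tilde V^{1/2}-V^{1/2}|\le H^{1/2}$. By Lemma 1(a) and Cauchy–Schwarz,
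$$
\big|\mathbb E[\hat\Delta_{jk}\mid\mathcal D_1]-(R_j-R_k)\big|\le e\int_0^1\mathbb E\big[|\hat q_s-q_s||D|\mid\mathcal D_1\big]ds\le e\sqrt H\big(\sqrt{\tilde V}+\sqrt V\big)\le e\big(2\sqrt{H\tilde V}+H\big).
$$
Given $\mathcal D_1$, the summands of $\hat\Delta_{jk}$ are i.i.d., bounded by $eS$ in absolute value, and have second moment at most $e^2S\tilde V$. The summands of $\hat V_{jk}$ lie in $[0,S]$ and have mean $\tilde V$. By Bernstein's inequality, except with probability $4e^{-t}$,
$$
\big|\hat\Delta_{jk}-\mathbb E[\hat\Delta_{jk}\mid\mathcal D_1]\big|\le C\big(\sqrt{\tilde V\varepsilon}+\varepsilon\big),\qquad|\hat V_{jk}-\tilde V|\le\tfrac12\tilde V+C\varepsilon .
$$
Thus $\tilde V\le2\hat V_{jk}+C\varepsilon$. Since $\tilde V\le 2V+2H$, also $\hat V_{jk}\le3V+C\varepsilon$.

Now apply the AM–GM inequality, Lemma 1(b) and a union bound. With probability at least $1-5M^2e^{-t}$, all pairs satisfy
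$$
|\hat\Delta_{jk}-(R_j-R_k)|\le\kappa\hat V_{jk}+\bar\varepsilon,\qquad R\Big(\frac{f_j+f_k}2\Big)\le\frac{R_j+R_k}2-2\kappa\hat V_{jk}+\bar\varepsilon,\tag{3}
$$
where $\bar\varepsilon=C\varepsilon/\beta$.

**Selection.** Exchanging $j$ and $k$ reverses the path, so $\hat V$ is symmetric. By (3), $\hat\Delta_{\star k}-\kappa\hat V_{\star k}\le\bar\varepsilon$ for every $k$. The choice of $\hat\jmath$ then gives $\hat\Delta_{\hat\jmath\star}-\kappa\hat V_{\hat\jmath\star}\le\bar\varepsilon$, and so
$$
R_{\hat\jmath}-R_\star\le2\kappa\hat V_{\star\hat\jmath}+2\bar\varepsilon.\tag{4}
$$
By (3) and the choice of $\hat k$,
$$
\begin{aligned}
2\big(R(\hat f)-R_{\hat\jmath}\big)&\le R_{\hat k}-R_{\hat\jmath}-4\kappa\hat V_{\hat k\hat\jmath}+2\bar\varepsilon\le\hat\Delta_{\hat k\hat\jmath}-3\kappa\hat V_{\hat k\hat\jmath}+3\bar\varepsilon\\
&\le\hat\Delta_{\star\hat\jmath}-3\kappa\hat V_{\star\hat\jmath}+3\bar\varepsilon\le R_\star-R_{\hat\jmath}-2\kappa\hat V_{\star\hat\jmath}+4\bar\varepsilon .
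\end{aligned}
$$
Adding $2(R_{\hat\jmath}-R_\star)$ and using (4) gives $R(\hat f)-R_\star\le3\bar\varepsilon$.

**Expectation.** For $p'\ge p$, Lemma 2(a) with $m=\lceil\sqrt{p'/p}\,\rceil$ and the monotonicity of $h_\sigma$ give
$$
\varepsilon(p')\le17\,(p'/p)\,\varepsilon(p).\tag{5}
$$
The algorithm does not depend on $t$. Integrating the tail bound over $t\ge\log(5M^2)$, and using (5) with $p=\log M/n$, gives the bound in expectation. The last claim of the theorem follows from Lemma 2(b). ∎

### A.1 Curvature Along the Path

**Lemma 1.** *(a) $|\partial_sL_s|\le e|D|$ and $R_j-R_k=\int_0^1\mathbb E[q_s\,\partial_sL_s]\,ds$.*

*(b) $R\big((f_j+f_k)/2\big)\le(R_j+R_k)/2-\beta V/60$.*

*Proof.* Direct differentiation gives $\partial_sL_s=\psi_s(D)$, where
$$
\psi_s(x)=\frac{1-e^{-\beta x}}{\beta(1-s+se^{-\beta x})},\qquad\psi_s'(x)=\frac{e^{-\beta x}}{(1-s+se^{-\beta x})^2},\qquad\partial_s\psi_s=\beta\psi_s^2 .
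$$
For $|x|\le1$ we have $\psi_s'(x)\in[1/e,e]$, and $\psi_s(0)=0$. Hence $|D|/e\le|\partial_sL_s|\le e|D|$ and $\partial_s^2L_s\ge\beta D^2/e^2$.

Let $g(s)=\mathbb E[q_s\psi_s(D)]$. By (1) and the convexity of $s\mapsto L_s$,
$$
R(L_{s'})\ge\mathbb E[q_sL_{s'}]\ge R(L_s)+(s'-s)g(s).
$$
So $s\mapsto R(L_s)$ is convex with bounded subgradient $g$, and its increments are integrals of $g$. As $L_0=\ell_k$ and $L_1=\ell_j$, this proves (a).

For (b), we first show that the weights move toward larger values of $D$ as $s$ increases. Precisely, for $s<s'$ and every bounded nondecreasing function $\Lambda$,
$$
\mathbb E[(q_{s'}-q_s)\Lambda(D)]\ge0.\tag{6}
$$
Since $\sigma(U)=\int\mathbf 1\{U\ge u\}\,\nu(du)$, it suffices to treat the indicators of $A=\{U_s\ge u\}$ and $A'=\{U_{s'}\ge u\}$ for $u\in(0,1)$. Let $\eta=F_s^{-1}(u)$ and $\eta'=F_{s'}^{-1}(u)$. Almost surely, $L_{s'}-L_s\ge\eta'-\eta$ on $A'\setminus A$, and $L_{s'}-L_s\le\eta'-\eta$ on $A\setminus A'$. The difference $L_{s'}-L_s=\int_s^{s'}\psi_r(D)\,dr$ is strictly increasing in $D$. So the values of $D$ on $A'\setminus A$ are at least those on $A\setminus A'$. The two sets have equal probability, and (6) follows.

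Now let $v(s)=\mathbb E[q_sD^2]$, and take $s\le1/2$ and $s'=s+1/2$. Both functions $\psi_{s'}(x)\pm x^2/(2e)$ are nondecreasing on $[-1,1]$. Applying (6) to each of them,
$$
\begin{aligned}
g(s')-g(s)&=\mathbb E[(q_{s'}-q_s)\psi_{s'}(D)]+\mathbb E[q_s(\psi_{s'}(D)-\psi_s(D))]\\
&\ge\frac{|v(s')-v(s)|}{2e}+\frac{\beta v(s)}{2e^2}\ \ge\ \frac{\beta}{4e^2}\big(v(s)+v(s')\big).
\end{aligned}
$$
Integrating over $s\in[0,1/2]$ gives $R_j+R_k-2R(L_{1/2})\ge\beta V/(4e^2)$. By Assumption 2 the loss of $(f_j+f_k)/2$ is at most $L_{1/2}$. Since $8e^2<60$, part (b) follows. ∎

### A.2 Bound on the Error of the Held-Out Weights

**Lemma 2.** *For $\delta>0$ and integers $m\ge1$,*

*(a) $h_\sigma(m\delta)\le m^2\big(h_\sigma(\delta)+4S\delta^2\big)$;*

*(b) $h_\sigma(\delta)\le4\big(I(\sigma)+S\big)\delta^2$.*

*Proof.* Let $B_\delta(\vartheta)=\zeta(\vartheta+\delta)-\zeta(\vartheta-\delta)$. Then $0\le B_\delta\le\sqrt S$ and $\int_{\mathbb R}B_\delta\le2\delta\sqrt S$, so $\int_{\mathbb R}B_\delta^2\le2\delta S$. Let $w(\vartheta)=\sin2\vartheta$ on $[0,\pi/2]$ and $w=0$ elsewhere. Let $w_\delta(\vartheta)$ be the minimum of $w$ on $[\vartheta-\delta,\vartheta+\delta]$. Since $w$ is $2$-Lipschitz,
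$$
h_\sigma(\delta)\le\int B_\delta^2\,w_\delta+4S\delta^2.\tag{7}
$$

For (a), write $B_{m\delta}(\vartheta)=\sum_{i=1}^mB_\delta(\vartheta+c_i)$ with $c_i=(2i-1-m)\delta$. Then $(B_{m\delta}^2w_{m\delta})(\vartheta)\le m\sum_i(B_\delta^2w)(\vartheta+c_i)$. Integrate, and apply (7) at scale $m\delta$.

For (b), assume $I(\sigma)<\infty$. A change of variables gives $\int\zeta'^2w=I(\sigma)$. Wherever $w_\delta(\vartheta)>0$, Cauchy–Schwarz gives $(B_\delta^2w_\delta)(\vartheta)\le2\delta\int_{\vartheta-\delta}^{\vartheta+\delta}\zeta'^2w$. Integrate and apply (7). ∎

**Lemma 3.** *For $t\ge1$, we have $H\le C\varepsilon(t/n)$ with probability at least $1-e^{-t}$.*

*Proof.* Fix $s$ and $(Z,\xi)$, and write $U_s=\sin^2\vartheta$ and $\hat U_s=\sin^2\hat\vartheta$. Bernoulli laws with means $\sin^2\vartheta$ and $\sin^2\vartheta'$ have Hellinger affinity $\cos(\vartheta-\vartheta')$. Their KL divergence is therefore at least $-2\log\cos(\vartheta-\vartheta')\ge(\vartheta-\vartheta')^2$. Chernoff's bound gives $\mathbb P(|\hat\vartheta-\vartheta|>x)\le2e^{-nx^2}$.

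Put $\delta=\sqrt{t/n}$. Since $\zeta$ is monotone,
$$
(\sqrt{\hat q_s}-\sqrt{q_s})^2\le\sum_{m\ge1}B_{m\delta}(\vartheta)^2\,\mathbf 1\{|\hat\vartheta-\vartheta|>(m-1)\delta\}.
$$
As a function of $\mathcal D_1$, the $m$-th indicator has $L^t$ norm at most $2e^{-(m-1)^2}$. For each $s$, the variable $\vartheta$ has density $\sin2\vartheta$. Minkowski's integral inequality and Lemma 2(a) give
$$
(\mathbb EH^t)^{1/t}\le2\sum_{m\ge1}e^{-(m-1)^2}h_\sigma(m\delta)\le C\varepsilon(t/n).
$$
By Markov's inequality, $H$ exceeds $e(\mathbb EH^t)^{1/t}$ with probability at most $e^{-t}$. ∎

## B Proof of Theorem 2

The claim is trivial if $n<S$, so assume $\lambda\le1$. Let $\eta^\star(\cdot)\in[0,1]$ be the quantile function of $\ell_\star$.

**Decomposition.** We have $(l-\eta)_+\ge b_i(u)(l-\eta)$ for all $l$ and $\eta$, with equality at $(L_i,\eta_i(u))$. Hence
$$
\Phi(L_i,\eta_i)-\Phi(\ell_\star(Z_i),\eta^\star)\le q_i\big(L_i-\ell_\star(Z_i)\big)+\int\big(1-u-b_i(u)\big)\big(\eta_i(u)-\eta^\star(u)\big)\,\nu(du).\tag{8}
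$$

**The mixture weights.** Since $q_i/S\in[0,1]$, Jensen's inequality gives $\sum_j\theta_{ij}e^{-\beta q_i\ell_j(Z_i)/S}\le e^{-\beta q_iL_i/S}$. The product of the left sides over $i$ telescopes to $M^{-1}\sum_j\exp(-\beta\sum_iq_i\ell_j(Z_i)/S)$. Keeping only the term $j=\star$ gives
$$
\sum_iq_i\big(L_i-\ell_\star(Z_i)\big)\le S\beta^{-1}\log M.
$$

**The dual variable.** Fix $u$. Since $L_i\le1$, the sequence $\eta_i(u)$ can increase only when it is below $1$. Thus $\eta_{n+1}(u)\le2$, and telescoping gives $\sum_ib_i(u)\le n(1-u)+2/\lambda$. It follows that
$$
\sum_i(1-u-b_i(u))^2\le2n(1-u)+2/\lambda.
$$
Expanding $(\eta_{i+1}(u)-\eta^\star(u))^2$ and summing over $i$,
$$
\sum_i\big(1-u-b_i(u)\big)\big(\eta_i(u)-\eta^\star(u)\big)\le\frac1{2\lambda}+\lambda n(1-u)+1.
$$
The $\nu$-integral of the right side is $S/(2\lambda)+\lambda n+S=\frac32\sqrt{Sn}+S$.

**Conclusion.** The pair $(\theta_i,\eta_i)$ is independent of $Z_i$. By (2) and Assumption 2,
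$$
\mathbb E[\Phi(L_i,\eta_i)\mid Z_1,\dots,Z_{i-1}]\ge R\Big(\sum_j\theta_{ij}f_j\Big),
$$
whereas $\mathbb E\,\Phi(\ell_\star(Z_i),\eta^\star)=R_\star$. Sum (8), take expectations and divide by $n$. Exp-concave losses are convex, so $f\mapsto R(f)$ is convex and the bound passes to $\bar f$. ∎

## C Proof of Theorem 3

### C.1 Rare Events

*Proof of (a).* Let $K=\lfloor\log_2M\rfloor$ and $p=\frac12\min\{1,K/n\}$. Give each covariate $1,\dots,K$ probability $p/K$ and a fixed label in $\{-1,1\}$. Put the remaining mass on $(X,Y)=(0,0)$. The dictionary contains all $2^K$ such labelings, so $R_\star=0$.

Draw the labeling uniformly at random. Each of the $K$ covariates is absent from the sample with probability at least $1/2$. Given that it is absent, the estimator has loss at least $1/4$ there with probability at least $1/2$. So the fraction $W$ of these covariates with loss at least $1/4$ satisfies $\mathbb EW\ge1/4$. By concavity, $R(\hat f)\ge\varphi(pW)/4\ge W\varphi(p)/4$, and therefore $\mathcal E_n(M)\ge\varphi(p)/16$. Since $p\ge\frac14\min\{1,\log M/n\}$, concavity gives the claim. ∎

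**Remark (Divergence balls).** Consider a ball of fixed radius $\rho>0$ for a divergence whose convex generator $\mathsf f$ is finite on $(0,\infty)$, such as KL or $\chi^2$. Let $\varphi(p)$ be the worst-case probability of an event of probability $p$. The proof above uses only $\varphi(xp)\ge x\varphi(p)$ for $x\in[0,1]$, which follows from joint convexity of the divergence. For every fixed $N>1$,
$$
p\,\mathsf f(N)+(1-p)\,\mathsf f\Big(\frac{1-Np}{1-p}\Big)\to0\quad\text{as }p\to0 .
$$
Hence $\varphi(p)/p\to\infty$, and $n\,\mathcal E_n(2)\to\infty$ for all such balls.

### C.2 A Two-Point Construction

For $J=[a,b]\subset(0,1)$ let $d_J=\min\{a,1-b\}$. Call $(J,\delta)$ *admissible* if
$$
b-a\le d_J/4\quad\text{and}\quad0<\delta\le\min\big\{d_J/4,\ \tfrac18\sqrt{d_J/n}\big\}.
$$
Admissibility is preserved when $J$ is replaced by a subinterval.

**Lemma 4.** *Let $(J,\delta)$ be admissible, and partition $J$ into consecutive intervals $J_1,\dots,J_K$. Let $\mu_i^\pm=\int_{J_i}\sigma(u\pm\delta)\,du$, and assume that $m_i=\mu_i^++\mu_i^->0$ for all $i$. Put $\pi_i=\mu_i^+/m_i$ and $T=\sum_{i<K}|\pi_{i+1}-\pi_i|$. Then*
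$$
\mathcal E_n(2)\ge c\,e^{-4T}\sum_{i=1}^K\frac{(\mu_i^+-\mu_i^-)^2}{m_i}.
$$

*Proof.* We use labels in $[-9,9]$ and the loss $(f(X)-Y)^2$. Rescaling affects only the constant $c$.

**The distributions.** By admissibility and monotonicity,
$$
\sum_im_i\le2(b-a)\,\sigma(b+\delta)\le\int_{(1+b)/2}^1\sigma .
$$
So there is $\bar u\in[(1+b)/2,1)$ with $\int_{\bar u}^1\sigma=\sum_im_i$. Partition $[\bar u,1)$ into consecutive intervals $G_1,\dots,G_K,G_1',\dots,G_K'$ such that $\int_{G_i}\sigma=3m_i/5$ and $\int_{G_i'}\sigma=2m_i/5$.

Define $y_1\le\dots\le y_K$ by $y_K=1$ and $y_{i+1}=y_i\exp(2|\pi_{i+1}-\pi_i|)$. Then $y_i\ge e^{-2T}$. Put $z_i=2+y_i$. To sample from $P_\pm$, draw $U$ uniformly and use the following table.

| Range of $U$ | $X$ | $Y$ |
|---|---|---|
| $[0,\ a\pm\delta)$ | $0$ | $0$ |
| $J_i\pm\delta$ | $i$ | $y_i$ |
| $(b\pm\delta,\ \bar u)$ | $0$ | $2$ or $-2$, with equal probability |
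| $G_i$ | $i$ | $2z_i$ |
| $G_i'$ | $i$ | $-3z_i$ |

Let $Q_\pm$ be the law obtained when $U$ has density $\sigma$ instead, and let $f_\pm$ be its regression function. The last two rows cancel in the conditional mean. Hence $f_\pm(0)=0$ and
$$
f_\pm(i)=p_i^\pm y_i,\qquad p_i^\pm=\frac{\mu_i^\pm}{\mu_i^\pm+m_i}\in[0,\tfrac12].
$$
The dictionary is $\{f_+,f_-\}$.

**Order of the residuals.** Both $p_i^+$ and $p_i^-$ are $1$-Lipschitz functions of $\pi_i$. Therefore
$$
|f_\pm(i+1)-f_\pm(i)|\le\tfrac12(y_{i+1}-y_i)+y_i|\pi_{i+1}-\pi_i|\le y_{i+1}-y_i.
$$
It follows that $y_i-f_\pm(i)$, $\,2z_i-f_\pm(i)$ and $3z_i+f_\pm(i)$ are nondecreasing in $i$. They lie in $[0,1]$, $[3,6]$ and $[6,10]$ respectively. The absolute residuals in the first and third rows of the table are $0$ and $2$. So under $P_\pm$, the loss of $f_\pm$ is a nondecreasing function of $U$.

Write $R_\pm$ for the risk under $P_\pm$. By (1), $R_\pm(f)\ge\mathbb E_{Q_\pm}\ell_f$ for every $f$, with equality at $f_\pm$. Since $Q_\pm(X=i)\ge m_i$,
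$$
R_\pm(f)-R_\pm(f_\pm)\ge\sum_im_i\big(f(i)-f_\pm(i)\big)^2.\tag{9}
$$
Moreover,
$$
p_i^+-p_i^-=\frac{m_i(\mu_i^+-\mu_i^-)}{(\mu_i^++m_i)(\mu_i^-+m_i)}\ge\frac49\cdot\frac{\mu_i^+-\mu_i^-}{m_i},
$$
because the two factors in the denominator sum to $3m_i$. Thus, for every $f$, the two excess risks in (9) are nonnegative and their sum is at least
$$
\Gamma=\frac8{81}\,e^{-4T}\sum_i\frac{(\mu_i^+-\mu_i^-)^2}{m_i}.
$$

**Testing.** The laws $P_+$ and $P_-$ differ only in the masses of the first and third rows. So
$$
\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)=\frac{4\delta^2}{a-\delta}+\frac{4\delta^2}{\bar u-b+\delta}\le\frac{14\delta^2}{d_J}\le\frac1{2n}.
$$
By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. The two expected excess risks of any estimator therefore sum to at least $\Gamma/2$. ∎

We also need a limiting form of the lemma. Suppose that $\sigma(\cdot+\delta)>0$ in the interior of $J$, and that $T\le3$ for all partitions into intervals of equal length. As $K\to\infty$, the cell averages of $\sigma(\cdot\pm\delta)$ converge almost everywhere. Fatou's lemma and the inequality $(x-y)^2/(x+y)\ge(\sqrt x-\sqrt y)^2$ give
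$$
\mathcal E_n(2)\ge c\int_J\Big(\sqrt{\sigma(u+\delta)}-\sqrt{\sigma(u-\delta)}\Big)^2du.\tag{10}
$$

### C.3 Applying the Construction

*Proof of (b).* Take $\delta=\frac1{16}\sqrt{d_0/n}$, $J=[u_0-\delta,u_0+\delta]$ and $K=1$. Since $\delta\le d_0/16$, this pair is admissible. We have $T=0$, $\mu_1^+-\mu_1^-\ge2\delta\tau$ and $m_1\le4\delta S$. Lemma 4 gives the claim. ∎

*Proof of (c).* Since $\varphi(p)/p\to S$ as $p\to0$, part (a) shows that $S<\infty$. Part (b) then shows that $\sigma$ is continuous on $(0,1)$.

Fix $J=[a,b]$ with $b-a\le d_J/4$, and a partition $a=u_0<\dots<u_K=b$. Discard any initial cells on which $\sigma$ vanishes, as they contribute nothing to the last sum below. Take $\delta=\frac18\sqrt{d_J/n}$, which is admissible for large $n$. As $n\to\infty$,
$$
T\to0,\qquad m_i\to2\int_{J_i}\sigma,\qquad\frac{\mu_i^+-\mu_i^-}{2\delta}\to\sigma(u_i)-\sigma(u_{i-1}).
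$$
Since $\int_{J_i}\sigma\le(u_i-u_{i-1})\sigma(u_i)$, Lemma 4 gives
$$
\liminf_nn\,\mathcal E_n(2)\ge c\,d_J\sum_i\frac{(\sigma(u_i)-\sigma(u_{i-1}))^2}{\int_{J_i}\sigma}\ge c\,d_J\sum_i\frac{\big(\sqrt{\sigma(u_i)}-\sqrt{\sigma(u_{i-1})}\big)^2}{u_i-u_{i-1}} .
$$
So the last sum is bounded uniformly over partitions. By Riesz's lemma, such a uniform bound is equivalent to absolute continuity with a derivative in $L^2(J)$ (Riesz and Sz.-Nagy, 1955). Finitely many such intervals $J$ cover any compact subinterval of $(0,1)$. ∎

*Proof of (d).* Let $S_n=\sigma(1-1/n)$, so that $S_n/n\le\varphi(1/n)$. By (a), $\varphi(1/n)\le C\mathcal E_n(2)$. By Lemma 2(a), it therefore suffices to bound $h_{\sigma_n}(\delta_0)$ for $\delta_0=1/(32\sqrt n)$. We have
$$
h_{\sigma_n}(\delta_0)=\int_0^1\Big(\sqrt{\sigma_n(u^+)}-\sqrt{\sigma_n(u^-)}\Big)^2du,\qquad u^\pm=\sin^2(\arcsin\sqrt u\pm\delta_0),
$$
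where the angles are clipped to $[0,\pi/2]$. The part of the integral outside $[1/n,1-1/n]$ is at most $2S_n/n$.

Divide $[1/n,1-1/n]$ into $O(\log n)$ intervals $J$, each of length at most $d_J/4$. For each of them put $\delta=\frac18\sqrt{d_J/n}$. Then $\delta\le d_J/8$, so $(J,\delta)$ is admissible. For $u\in J$, Taylor's theorem gives
$$
|u^\pm-u|\le2\sqrt{u(1-u)}\,\delta_0+\delta_0^2\le4\sqrt{d_J}\,\delta_0=\delta.
$$
Truncation only reduces increments, so on $J$ our integrand is at most the integrand in (10).

The points at which $\sigma(u+\delta)\le1/n$ contribute at most $1/n\le\varphi(1/n)$ in total. Also, $\sigma(u+\delta)\le1/(1-u-\delta)\le2n$ on $J$. The rest of $J$ therefore splits into $O(\log n)$ intervals on each of which $\sigma(\cdot+\delta)$ varies by a factor of at most two.

Partition one such interval into equal cells. The sequences $\mu_i^+$ and $\mu_i^-$ are nondecreasing, and for some $A>0$ they lie in $[A,2A]$ and $[0,2A]$ respectively. On this rectangle, both partial derivatives of $\mu^+/(\mu^++\mu^-)$ are at most $1/A$ in absolute value. Hence $T\le3$. By (10), each of the $O(\log^2n)$ intervals contributes at most $C\mathcal E_n(2)$. ∎

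## D Proof of Theorem 4

We run Algorithm 1 with folds of size $\lfloor n/2\rfloor$. By (5) this changes only constants.

**Part (i).** The lower bound is Theorem 3(d). For the upper bound, run Algorithm 1 with the weight function $\sigma_n$. The risks defined by $\sigma$ and $\sigma_n$ differ by at most $\int(\sigma-\sigma_n)\le\varphi(1/n)$. For $\sigma_n$ we have $\varepsilon(1/n)\le\omega_n$. Theorem 1 and (5) give the claim.

**Part (ii).** The two bounds follow from Theorem 1, Theorem 3(a) and $\varphi(p)\ge p$. If $n\,\mathcal E_n(2)$ does not tend to infinity, then Theorem 3(c) and the endpoint condition give $S+I(\sigma)<\infty$.

**Part (iii).** The third row follows from Theorem 2 and Theorem 3(a,b).

For CVaR we have $S=\tau=1/\alpha$, $d_0=\alpha$ and $\varphi(p)=\min\{1,p/\alpha\}$, so the same results give the first row with universal constants. When $\alpha n<1$, Theorem 3(a) alone gives a constant lower bound.

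For $\sigma=ru^{r-1}$, direct integration gives $S=r$ and $I(\sigma)=r-1$. For $\sigma\propto e^{ru}$ we have $S\le2r$ and $I(\sigma)\le r^2\int(1-u)\sigma(u)\,du\le r$. In both cases $\varphi(p)\ge1-e^{-rp}$. Theorem 1 and Theorem 3(a) give the second row.

Finally let $\sigma\propto(u-u_0)_+^\gamma$, and allow constants to depend on $\sigma$. If $\gamma>1$ then $I(\sigma)<\infty$, and part (ii) applies. Suppose that $\gamma\le1$, and write $u_0=\sin^2\vartheta_0$. Then $\zeta$ vanishes below $\vartheta_0$. Above $\vartheta_0$ it satisfies $\zeta(\vartheta)\lesssim(\vartheta-\vartheta_0)^{\gamma/2}$ and $\zeta'(\vartheta)\lesssim(\vartheta-\vartheta_0)^{\gamma/2-1}$. Splitting the integral at $\vartheta_0+2\delta$ gives
$$
h_\sigma(\delta)\lesssim\delta^{1+\gamma}+\delta^2\int_\delta^2x^{\gamma-2}\,dx .
$$
This is of order $\delta^{1+\gamma}$ for $\gamma<1$ and $\delta^2\log(1/\delta)$ for $\gamma=1$. Theorem 1 gives the upper bounds.

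For the lower bounds, fix $J=[u_0,u_0+x_0]$ with $0<x_0\le d_J/4$, and take $\delta=\frac18\sqrt{d_J/n}$. The ratio $\sigma(u-\delta)/\sigma(u+\delta)$ is nondecreasing on $J$. So $\pi_i$ is monotone in $i$ and $T\le1$. For large $n$, (10) gives
$$
\mathcal E_n(2)\gtrsim\delta^2\int_{2\delta}^{x_0}x^{\gamma-2}\,dx,
$$
which has the same order as the upper bound. Theorem 3(a) covers the finitely many remaining values of $n$. ∎
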